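# PROJECTION METHODS WITH LINESEARCH FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS AND NON-LIPSCHITZ PSEUDOCONTRACTIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

We study the linesearch algorithm of Zhu, Yao and Postolache for a pseudomonotone equilibrium problem and a fixed point problem having a common solution in a real Hilbert space. We remove the Lipschitz assumption on the operator by changing only the coefficients. With coefficients fixed in advance and one evaluation of the operator per step, the iterates converge strongly for every hemicontinuous pseudocontractive self-map of linear growth. The bifunction is assumed to be convex in its second variable, uniformly continuous on bounded sets, and to satisfy a weak closedness condition. For the one-evaluation scheme, our three ratio conditions on the coefficients are necessary whenever the ratios have limits. A counterexample shows that the weak closedness condition cannot be omitted.

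Keywords: pseudomonotone equilibrium problem, non-Lipschitz pseudocontractive operator, linesearch, viscosity method.

MSC2020: 47J25, 47H05, 47H09, 65K15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem ([2]) for a bifunction $f:C\times C\to\mathbb R$ asks for $q\in C$ such that

$$f(q,w)\ge 0,\quad \forall w\in C. \tag{1}$$

Its solution set is written $Sol(f,C)$. Given a pseudocontractive operator $S:C\to C$, we look for a point of $\Omega:=Sol(f,C)\cap Fix(S)$.

In [15], Zhu, Yao and Postolache combined an Ishikawa step [9], a linesearch (see also [12]) and the viscosity method of Moudafi [11]. They proved strong convergence to $p=P_\Omega\psi(p)$ when

- $S$ is Lipschitz, with a constant that enters the choice of the coefficients;
- $f$ is pseudomonotone and jointly weakly continuous, with $f(x,\cdot)$ convex and subdifferentiable;
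- $\psi$ is a contraction.

The Ishikawa step is customary because the Mann iteration can fail for Lipschitz pseudocontractions (Chidume and Mutangadura [6]).

Several results avoid Lipschitz continuity. Bruck [4] gave an explicit regularized iteration for one demicontinuous pseudocontraction on a bounded set, with no second problem. Zegeye [14] treated common fixed points of continuous pseudocontractions by resolvents, so each step solves a nonlinear problem involving the operator. Kim and Buong [10] treated a hemicontinuous monotone operator together with inverse strongly monotone ones, also by implicit steps. For the equilibrium problem alone, Dinh, Thanh, Tuyen and Chen [8] recently removed both monotonicity and joint weak continuity, using algorithms of a different type.

Our purpose is to find out which regularity assumptions the algorithm of [15] itself needs. Under assumptions (f1)–(f4) below, which are weaker than those of [15], we prove strong convergence when $S$ is a hemicontinuous pseudocontraction, $\psi$ is a hemicontinuous strong pseudocontraction, and both have linear growth (Theorem 3.1). The growth condition is automatic for bounded $C$. The coefficients are independent of the data, and no resolvent of $S$, linesearch for $S$, or stored cut is used. We know of no earlier method of this kind for the common problem. Theorem 3.1 also contains the main theorem of [15].

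We then determine exactly which power-law coefficients make the one-evaluation scheme converge for all such data (Theorem 3.2, Corollary 3.1). We show that (f4) cannot be deleted (Theorem 3.3). Finally, a rescaling replaces linear growth by boundedness on bounded sets (Theorem 3.4).

The use of small steps with a still smaller regularization is due to Bruck [4], and an intermediate weight for a second operator appears in [10]. Those proofs follow the Tikhonov path of a monotone problem. Our equilibrium step need not come from a monotone operator, so that argument does not apply. We use instead a Lyapunov function built from approximate Lagrange multipliers.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_K$ for the metric projection onto $K$. An operator $T:C\to C$ is called

- pseudocontractive if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for all $x,y\in C$, that is, if $I-T$ is monotone;
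- $\rho$-strongly pseudocontractive, where $0\le\rho<1$, if $\langle Tx-Ty,x-y\rangle\le\rho\|x-y\|^2$ for all $x,y\in C$;
- hemicontinuous if its restriction to every segment is continuous into the weak topology;
- of linear growth if $\sup_{x\in C}\|Tx\|/(1+\|x\|)<\infty$.

For example, $Sx=(x_k-x_k^{2k+1})_{k\ge1}$ is a continuous pseudocontractive self-map of the unit ball of $\ell^2$ which is not uniformly continuous.

We impose the following assumptions on $f$:

(f1): $f(x,x)=0$ and $f(x,\cdot)$ is convex for every $x\in C$;

(f2): $f$ is uniformly continuous, hence bounded, on bounded subsets of $C\times C$;

(f3): $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$;

(f4): if $q_n\in C$, $q_n\rightharpoonup q$ and $\liminf_n f(q_n,w)\ge0$ for all $w\in C$, then $q\in Sol(f,C)$.

The first lemma is Minty's classical argument.

**Lemma 2.1.** *Let $f$ satisfy (f1)–(f3), let $S:C\to C$ be a hemicontinuous pseudocontraction, and put $A=I-S$ and $\ell_w(x)=\langle Aw,x-w\rangle$. Then*

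$$Sol(f,C)=\{q\in C: f(w,q)\le0,\ \forall w\in C\},$$
$$Fix(S)=\{q\in C:\ell_w(q)\le0,\ \forall w\in C\}.$$

*In particular, both sets are closed and convex.*

*Proof.* The inclusions $\subset$ follow from (f3) and the monotonicity of $A$. Conversely, suppose $f(\cdot,q)\le0$ on $C$, and put $w_t=q+t(w-q)$ for $w\in C$ and $0<t<1$. Then
$$0\le(1-t)f(w_t,q)+tf(w_t,w)\le tf(w_t,w).$$
Dividing by $t$ and letting $t\downarrow0$ gives $f(q,w)\ge0$. The same argument for the bifunction $\langle Ax,y-x\rangle$ gives $\langle Aq,w-q\rangle\ge0$. Taking $w=Sq$ yields $Aq=0$. □

**Remark 2.1.** Joint weak sequential continuity, assumed in [15], clearly implies (f4). It also implies (f2), since two bounded sequences whose difference tends to zero have, along a subsequence, a common weak limit. Moreover, (f4) holds for every monotone $f$ satisfying (f1) and (f2). Indeed, $f(w,q)\le\liminf_n f(w,q_n)\le-\liminf_n f(q_n,w)\le0$, and Lemma 2.1 applies.

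**Lemma 2.2** ([3])**.** *Let $K\subset C$ be nonempty, closed and convex, and let $\psi:C\to C$ be hemicontinuous and strongly pseudocontractive. There is exactly one $p\in K$ with $\langle\psi(p)-p,q-p\rangle\le0$ for all $q\in K$, that is, with $p=P_K\psi(p)$.*

We also need an approximate form of the Farkas lemma.

**Lemma 2.3.** *Let $K\subset H$ be nonempty, bounded, closed and convex. Let $g$ and $g_i$ $(i\in\mathcal I)$ be continuous affine functions, and suppose that $g\le0$ on $\{x\in K:g_i(x)\le0,\ \forall i\}$. For every $\delta>0$ there are $i_1,\dots,i_k\in\mathcal I$ and $c_1,\dots,c_k\ge0$ such that $g-\sum_jc_jg_{i_j}\le\delta$ on $K$.*

*Proof.* By weak compactness, there are $i_1,\dots,i_k$ such that no $x\in K$ satisfies both $g(x)\ge\delta$ and $g_{i_j}(x)\le0$ for all $j$. Thus the image of $K$ under $(\delta-g,g_{i_1},\dots,g_{i_k})$ is a compact convex set disjoint from the nonpositive orthant. Strict separation gives $c_0,\dots,c_k\ge0$ with
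$$\inf_K\Big[c_0(\delta-g)+\sum_{j\ge1} c_jg_{i_j}\Big]>0.$$
Since $g$ is bounded on $K$, we may increase $c_0$ slightly and then divide by it. □

**Lemma 2.4** ([13])**.** *Let $a_n,e_n,b\ge0$ and $\nu_n\in[0,1]$, with $\sum\nu_n=\infty$ and $\sum e_n<\infty$. If $a_{n+1}\le(1-\nu_n)a_n+\nu_nb+e_n$ for all large $n$, then $\limsup_n a_n\le b$.*

The usual statement has $b=0$. The general case follows by applying it to $(a_n-b)^+$.

## 3. Main results

Unless stated otherwise, $f$ satisfies (f1)–(f4), $S:C\to C$ is hemicontinuous and pseudocontractive, and $\psi:C\to C$ is hemicontinuous and $\rho$-strongly pseudocontractive. Fix $\sigma\in(0,1)$. The coefficients $\varsigma_n\in(0,1]$, $\vartheta_n,\lambda_n,\gamma_n\in[0,1]$ and $\tau_n,\epsilon_n$ are subject to

(C1) $0<\underline\tau\le\tau_n\le\epsilon_n\le\overline\tau<\infty$;

(C2) $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;

(C3) $\gamma_n=o(\lambda_n)$.

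Put $\eta_n=\gamma_n/\varsigma_n$. We consider two regimes:

(R1) $\varsigma_n(\varsigma_n+\vartheta_n)=o(\gamma_n)$, $\ \gamma_n\lambda_n=o(\varsigma_n^2)$ and $\sum_n(\eta_{n+1}-\eta_n)^+<\infty$;

(R2) $S$ is $\kappa$-Lipschitz, $\ \varsigma_n\le\vartheta_n\le\overline\vartheta<\frac1{1+\sqrt{1+\kappa^2}}$ and $\gamma_n=o(\varsigma_n\vartheta_n)$.

The new regime is (R1). Regime (R2) is a routine widening of the conditions in [15]. The following is Algorithm 3.1 of [15], with $\lambda_n$ in place of $1-\mu_n$.

**Algorithm 3.1.** *Step 0. Choose $x_0\in C$ and put $n=0$.*

*Step 1. Compute*
$$\hat x_n=(1-\vartheta_n)x_n+\vartheta_nSx_n,\qquad z_n=(1-\varsigma_n)x_n+\varsigma_nS\hat x_n.$$

*Step 2. Compute*
$$y_n=\arg\min_{y\in C}\Big\{f(z_n,y)+\frac1{2\tau_n}\|y-z_n\|^2\Big\}.$$

*Step 3. With $u_{n,m}=z_n+\sigma^m(y_n-z_n)$, take the least $m\ge1$ such that*
$$f(u_{n,m},y_n)+\frac1{2\epsilon_n}\|y_n-z_n\|^2\le0. \tag{2}$$
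*Put $\sigma_n=\sigma^m$ and $u_n=u_{n,m}$.*

*Step 4. With $C_n=\{w\in C:f(u_n,w)\le0\}$, compute*
$$v_n=z_n+\lambda_n(P_{C_n}z_n-z_n),\qquad x_{n+1}=\gamma_n\psi(x_n)+(1-\gamma_n)v_n.$$

*Step 5. Increase $n$ by one and go to Step 1.*

**Remark 3.1.** The linesearch terminates. Indeed, the optimality condition in Step 2 reads
$$f(z_n,w)-f(z_n,y_n)\ge\frac1{\tau_n}\langle z_n-y_n,w-y_n\rangle,\quad\forall w\in C. \tag{3}$$
Taking $w=z_n$ and using (C1), we get
$$f(z_n,y_n)+\frac1{2\epsilon_n}\|y_n-z_n\|^2\le-\frac1{2\overline\tau}\|y_n-z_n\|^2. \tag{4}$$
If $y_n\ne z_n$, then (2) holds for large $m$ by continuity. If $y_n=z_n$, it holds for $m=1$.

From now on, $d_n=\|z_n-P_{C_n}z_n\|$. The next proposition adapts the linesearch analysis of [12, 15].

**Proposition 3.1.** *Assume (C1). Then:*

(i) $Sol(f,C)\subset C_n$;

(ii) *if $d_n\to0$ and $z_n\rightharpoonup q$ along a subsequence, then $q\in Sol(f,C)$.*

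*Proof.* Part (i) follows from (f3).

For (ii), we work along the subsequence. Let $M$ bound $|f(z_n,w)|$ for all $n$ and all $w\in C$ with $\|w-z_n\|\le1$. If $t=\|y_n-z_n\|>1$, convexity and (4) give
$$-M\le f\big(z_n,z_n+(y_n-z_n)/t\big)\le f(z_n,y_n)/t\le-t/(2\overline\tau).$$
Hence $\{y_n\}$ is bounded.

Suppose that $\|y_n-z_n\|\ge c>0$ along a further subsequence. By (4) and (f2), one integer $m_0$ satisfies (2) for all these $n$. So $\sigma_n\ge\sigma^{m_0}$. From (2) and
$$0=f(u_n,u_n)\le(1-\sigma_n)f(u_n,z_n)+\sigma_nf(u_n,y_n)$$
we obtain $f(u_n,z_n)\ge\sigma^{m_0}c^2/(2\overline\tau)$. But $f(u_n,P_{C_n}z_n)\le0$ and $d_n\to0$, contradicting (f2).

Thus $y_n-z_n\to0$, and $f(z_n,y_n)\to0$ by (f2). Now (3) gives $\liminf f(z_n,w)\ge0$ for every $w\in C$, and (f4) applies. □

When $\Omega\ne\emptyset$, Lemmas 2.1 and 2.2 provide a unique $p=P_\Omega\psi(p)$. Put
$$\ell(x)=\langle\psi(p)-p,x-p\rangle,\qquad s_n=\|x_n-p\|^2,$$
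$$R_n=\|x_n-p\|+\|Ax_n\|+\|A\hat x_n\|+\|x_n-\psi(x_n)\|,$$
$$\Delta_n=\big(1-2(1-\rho)\gamma_n\big)s_n+2\gamma_n\ell(x_n)-\tfrac14\lambda_nd_n^2.$$
Note that $\ell\le0$ on $\Omega$.

**Proposition 3.2.** *Assume (C1), $\Omega\neq\emptyset$ and $\gamma_n\le1/4$. Then*
$$s_{n+1}\le\Delta_n+(2\varsigma_n^2+2\varsigma_n\vartheta_n+9\gamma_n^2)R_n^2. \tag{5}$$
*Under (R2), with $\beta=1-2\overline\vartheta-\kappa^2\overline\vartheta^2>0$, we also have*
$$s_{n+1}\le\Delta_n-\tfrac\beta4\varsigma_n\vartheta_n\|Ax_n\|^2+(8+16/\beta)\gamma_n^2R_n^2. \tag{6}$$

*Proof.* We omit the index $n$. Put $D=x-S\hat x=\vartheta Ax+A\hat x$, so that $z=x-\varsigma D$. For $w\in C$,
$$\langle D,x-w\rangle=\langle A\hat x,\hat x-w\rangle+\vartheta\langle A\hat x,Ax\rangle+\vartheta\langle Ax,x-w\rangle. \tag{7}$$
For $w=p$, the first and third terms are nonnegative. Hence
$$\|z-p\|^2-s\le-2\varsigma\vartheta\langle A\hat x,Ax\rangle+\varsigma^2\|D\|^2. \tag{8}$$
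Since $p\in C_n$, we have $\|v-p\|^2\le\|z-p\|^2-\lambda d^2$. Each of $\|D\|$, $\|v-p\|$ and $\|\psi(x)-p\|$ is at most $R$. Therefore
$$s_{n+1}\le(1-\gamma)^2\|v-p\|^2+2\gamma\langle\psi(x)-p,v-p\rangle+3\gamma^2R^2,$$
$$\langle\psi(x)-p,v-p\rangle\le\rho s+\ell(x)+R(\varsigma\|D\|+\lambda d).$$
Using $(1-\gamma)^2\ge\frac12$, $s\le R^2$ and $2\gamma R\lambda d\le\frac14\lambda d^2+4\gamma^2R^2$, we arrive at
$$s_{n+1}\le\Delta+(1-\gamma)^2(\|z-p\|^2-s)+2\gamma\varsigma R\|D\|+8\gamma^2R^2. \tag{9}$$
The right side of (8) is at most $(2\varsigma\vartheta+\varsigma^2)R^2$, and $2\gamma\varsigma\le\gamma^2+\varsigma^2$. This proves (5).

Under (R2), $\|D-Ax\|=\|Sx-S\hat x\|\le\kappa\vartheta\|Ax\|$. Thus $\|D\|\le2\|Ax\|$ and
$$2\langle A\hat x,Ax\rangle=\|D\|^2+(1-2\vartheta)\|Ax\|^2-\|D-Ax\|^2\ge\|D\|^2+\beta\|Ax\|^2.$$
As $\varsigma\le\vartheta$, the right side of (8) is at most $-\beta\varsigma\vartheta\|Ax\|^2$. Also,
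$$2\gamma\varsigma R\|D\|\le\tfrac\beta4\varsigma\vartheta\|Ax\|^2+\tfrac{16}\beta\gamma^2R^2.$$
Substitution in (9) gives (6). □

We can now prove the convergence theorem.

**Theorem 3.1.** *Suppose that $\Omega\ne\emptyset$ and that $S$ and $\psi$ have linear growth. Assume (C1)–(C3) and either (R1) or (R2). Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $p=P_\Omega\psi(p)$.*

*Proof.* Linear growth gives $R_n^2=O(1+s_n)$. So in either regime, Proposition 3.2 yields
$$s_{n+1}\le\Delta_n+o(\gamma_n)(1+s_n). \tag{10}$$
We have $2\ell(x_n)\le\frac{1-\rho}2s_n+\frac2{1-\rho}\|\psi(p)-p\|^2$. Hence, for some $M_0$ and all large $n$,
$$s_{n+1}\le(1-(1-\rho)\gamma_n)s_n+M_0\gamma_n\le\max\{s_n,M_0/(1-\rho)\}.$$
Thus $\{x_n\}$ and $\{R_n\}$ are bounded. Fix $\delta>0$.

*Case 1: (R1) holds.* Then $\varsigma_n\to0$, so $z_n-x_n\to0$. For large $n$, the numbers $\gamma_n$ and $\lambda_n$ are positive, and
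$$\eta_n^2=\frac{\gamma_n}{\lambda_n}\cdot\frac{\gamma_n\lambda_n}{\varsigma_n^2}\to0,\qquad \eta_n^2\lambda_n=\gamma_n\cdot\frac{\gamma_n\lambda_n}{\varsigma_n^2}=o(\gamma_n). \tag{11}$$

Let $K$ be the intersection of $Sol(f,C)$ with a closed ball containing $p$ and all $x_n$. By Lemma 2.1, a point of $K$ at which every $\ell_w$ is nonpositive belongs to $\Omega$. Lemma 2.3 therefore gives $w_1,\dots,w_k\in C$ and $c_1,\dots,c_k\ge0$ such that
$$G:=\ell-\sum_{j=1}^kc_j\ell_{w_j}\le\delta\quad\text{on }K.$$

We claim that, for some constant $L$ and all large $n$,
$$G(x_n)\le2\delta+Ld_n^2. \tag{12}$$
Otherwise there are $n_i\to\infty$ with $G(x_{n_i})>2\delta+i\,d_{n_i}^2$. Since $\{G(x_n)\}$ is bounded, $d_{n_i}\to0$. By Proposition 3.1(ii), a weak cluster point $q$ of $\{x_{n_i}\}$ lies in $K$. Since $G$ is continuous and affine, $G(q)\ge2\delta$, a contradiction.

Next we estimate the distance to a fixed $w\in C$, as in ergodic arguments for monotone operators [5]. By (7) and the monotonicity of $A$,
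$$\langle D_n,x_n-w\rangle\ge\ell_w(\hat x_n)-O(\vartheta_n)\ge\ell_w(x_n)-O(\vartheta_n).$$
Consequently,
$$\|z_n-w\|^2\le\|x_n-w\|^2-2\varsigma_n\ell_w(x_n)+O(\varsigma_n^2+\varsigma_n\vartheta_n).$$
Moreover, $\|x_{n+1}-z_n\|\le\lambda_nd_n+2\gamma_nR_n$. Put $\Phi_n=\sum_jc_j\|x_n-w_j\|^2$. By these estimates and (R1), there is $M$, depending on $\delta$, such that for large $n$ we have $0\le\Phi_n\le M$ and
$$\Phi_{n+1}\le\Phi_n-2\varsigma_n\sum_jc_j\ell_{w_j}(x_n)+M(\lambda_nd_n+\gamma_n). \tag{13}$$

Define
$$V_n=s_n+\eta_n\Phi_n.$$
Add $\eta_n$ times (13) to (10). Since $\eta_n\varsigma_n=\gamma_n$ and $\eta_n\to0$, we get
$$\begin{aligned}V_{n+1}\le{}&V_n-2(1-\rho)\gamma_ns_n+2\gamma_nG(x_n)-\tfrac14\lambda_nd_n^2\\&+M\eta_n\lambda_nd_n+M(\eta_{n+1}-\eta_n)^++o(\gamma_n).\end{aligned}$$
By (12) and (C3), for large $n$,
$$2\gamma_nG(x_n)\le4\delta\gamma_n+\tfrac18\lambda_nd_n^2.$$
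By (11),
$$M\eta_n\lambda_nd_n\le\tfrac18\lambda_nd_n^2+2M^2\eta_n^2\lambda_n=\tfrac18\lambda_nd_n^2+o(\gamma_n).$$
Since $V_n-s_n\to0$, it follows that for large $n$,
$$V_{n+1}\le\big(1-2(1-\rho)\gamma_n\big)V_n+5\delta\gamma_n+M(\eta_{n+1}-\eta_n)^+.$$
Lemma 2.4 gives $\limsup_n s_n\le5\delta/(2(1-\rho))$.

*Case 2: (R2) holds.* We claim that, for some $L$ and all large $n$,
$$\ell(x_n)\le\delta+L(d_n^2+\|Ax_n\|^2). \tag{14}$$
Otherwise, along a subsequence, $\ell(x_n)>\delta$, $d_n\to0$, $Ax_n\to0$ and $x_n\rightharpoonup q$. Since $\|z_n-x_n\|\le2\|Ax_n\|$, Proposition 3.1(ii) gives $q\in Sol(f,C)$. Also $\ell_w(x_n)\le\langle Ax_n,x_n-w\rangle\to0$ for every $w\in C$, so $q\in Fix(S)$. Thus $q\in\Omega$ and $\ell(q)\ge\delta$, which is impossible.

Insert (14) in (6), and use $\gamma_n=o(\lambda_n)$ and $\gamma_n=o(\varsigma_n\vartheta_n)$. For large $n$,
$$s_{n+1}\le\big(1-2(1-\rho)\gamma_n\big)s_n+3\delta\gamma_n.$$
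Lemma 2.4 gives $\limsup_n s_n\le3\delta/(2(1-\rho))$.

In both cases $\delta$ is arbitrary, so $x_n\to p$. □

**Remark 3.2.** (i) By Remark 2.1, case (R2) includes Theorem 3.1 of [15].

(ii) Every positive sequence $\{\gamma_n\}$ satisfying (C2) can be used in (R1). Take
$$\eta_n=\sup_{k\ge n}\gamma_k^{1/3},\qquad\varsigma_n=\lambda_n=\gamma_n/\eta_n,\qquad\vartheta_n=0.$$
Then $\eta_n$ decreases to zero and bounds each of $\varsigma_n^2/\gamma_n$, $\gamma_n/\lambda_n$ and $\gamma_n\lambda_n/\varsigma_n^2$.

(iii) Hemicontinuity of $S$ was used only in Lemma 2.1. Under (R1), the theorem holds with no continuity of $S$ if $Fix(S)$ is replaced in the definition of $\Omega$ by $\{q\in C:\ell_w(q)\le0,\ \forall w\in C\}$.

We next show that the ratio conditions cannot be weakened when $\vartheta_n=0$.

**Theorem 3.2.** *Let $\vartheta_n=0$, $\gamma_n\in(0,1)$ and $\lambda_n>0$, and assume (C1) and (C2). Suppose that each of the ratios*
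$$\frac{\varsigma_n^2}{\gamma_n},\qquad\frac{\gamma_n}{\lambda_n},\qquad\frac{\gamma_n\lambda_n}{\varsigma_n^2}$$
*has a limit in $[0,\infty]$. Suppose also that $x_n\to p$ for every $x_0$ whenever $C=H=\mathbb R^2$, $f$ is monotone, $S$ is linear, $\psi$ is constant and $\Omega\neq\emptyset$. Then all three limits are zero.*

*Proof.* Write $x_n=(a_n,b_n)$ and $J(a,b)=(-b,a)$.

Suppose that the first limit is not zero. Choose $r>0$ with $r^2\varsigma_n^2\ge4\gamma_n$ for large $n$. Take $f=0$, $S=I+rJ$, $\psi=0$ and $x_0\ne0$. Then $p=0$ and
$$\|x_{n+1}\|^2=(1-\gamma_n)^2(1+r^2\varsigma_n^2)\|x_n\|^2.$$
The factor is always positive and is eventually at least $(1-2\gamma_n)(1+4\gamma_n)\ge1$. So $x_n\not\to0$, a contradiction.

For the other ratios, take $f((a,b),(a',b'))=b(b'-b)$. Its solution set is $\mathbb R\times\{0\}$. Let $\zeta_n$ be the second coordinate of $z_n$. If $\zeta_n\ne0$, the test (2) becomes
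$$(1-\sigma^m\tau_n)(1-\sigma^m)\ge\tau_n/(2\epsilon_n).$$
The right side lies in $(0,\frac12]$. Hence $\alpha\le\sigma_n\tau_n<1$ for some constant $\alpha>0$. The projection onto $C_n$ keeps the first coordinate and multiplies the second by $1-\sigma_n\tau_n$. If $\zeta_n=0$, it leaves $z_n$ unchanged. In all cases,
$$\alpha|\zeta_n|\le d_n\le|\zeta_n|. \tag{15}$$

Suppose that the second limit is not zero, so that $\lambda_n=O(\gamma_n)$. Take $S=I$ and $\psi\equiv(0,1)$. Then $p=0$, and by hypothesis $x_n\to0$. For large $n$,
$$b_{n+1}-b_n\ge\gamma_n(1-|b_n|)-\lambda_n|b_n|\ge\gamma_n/2,$$
which contradicts (C2).

Finally, suppose that the third limit is not zero, so that $\varsigma_n^2/\lambda_n=O(\gamma_n)$. Take $S=I+J$ and $\psi\equiv(1,0)$. Again $p=0$ and $x_n\to0$. We already know that $\varsigma_n^2=o(\gamma_n)$, so (5) gives
$$\tfrac14\lambda_nd_n^2\le s_n-s_{n+1}+o(\gamma_n).$$
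With $\Gamma_N=\sum_{n\le N}\gamma_n$, it follows that $\sum_{n\le N}\lambda_nd_n^2=o(\Gamma_N)$. By the Cauchy–Schwarz inequality,
$$\sum_{n\le N}\varsigma_nd_n\le\Big(\sum_{n\le N}\lambda_nd_n^2\Big)^{1/2}\Big(\sum_{n\le N}\varsigma_n^2/\lambda_n\Big)^{1/2}=o(\Gamma_N).$$
Since $\zeta_n=b_n+\varsigma_na_n$, (15) yields $\sum_{n\le N}\varsigma_n|b_n|=o(\Gamma_N)$. On the other hand, $a_{n+1}=\gamma_n+(1-\gamma_n)(a_n-\varsigma_nb_n)$, and so
$$a_{n+1}-a_n\ge\gamma_n(1-|a_n|)-\varsigma_n|b_n|.$$
Summation gives $a_n\to\infty$, a contradiction. □

Theorems 3.1 and 3.2 give an exact criterion for power laws.

**Corollary 3.1.** *Assume (C1). Let $\vartheta_n=0$, $\varsigma_n=(n+2)^{-a}$, $\lambda_n=(n+2)^{-b}$ and $\gamma_n=(n+2)^{-c}$, where $a,b\ge0$ and $0<c\le1$. Algorithm 3.1 converges strongly to $p$ for all starting points and all $f,S,\psi$ as in Theorem 3.1 if and only if*
$$b<c<2a<b+c.$$

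For instance, $a=b=2/3$, $c=1$ is admissible. The value $b=0$ never is. Thus the one-evaluation scheme cannot keep $\lambda_n$ bounded away from zero, as is done in [15].

The next result shows that (f4) cannot be deleted. It applies both to (R1) and to the coefficients of [15].

**Theorem 3.3.** *Let coefficients satisfying (C1)–(C3) be given, with $\gamma_n\in(0,1)$ and $\lambda_n>0$. There are a separable Hilbert space $H=C$, a bifunction satisfying (f1)–(f3) with $Sol(f,C)=\{0\}$, a constant map $\psi$ and a point $x_0$ such that, for $S=I$, the sequence of Algorithm 3.1 has no strongly convergent subsequence.*

*Proof.* Let $H=L^2([1,2];\mathbb C)$, regarded as a real Hilbert space, and let $(Bx)(s)=isx(s)$. Then $B$ is skew-adjoint and $\|x\|\le\|Bx\|\le2\|x\|$. The operators $U(r)=\exp(-rB)$ are isometries. By the Riemann–Lebesgue lemma, $U(r)x\rightharpoonup0$ as $r\to\infty$. Fix a unit vector $e$, and take $x_0=e$ and $\psi\equiv e$. We first construct a trajectory, and then a bifunction which produces it.

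*The trajectory.* For $x\ne0$ and $t\in(0,1]$, put $u=x-tBx$. The projection of $x$ onto $\{w:\langle Bu,w\rangle\le0\}$ is
$$Q_tx=x-\frac{t\|Bx\|^2}{\|Bx\|^2+t^2\|B^2x\|^2}\,Bu.$$
We have $\|Q_tx\|\le\|x\|$ and $\|Q_tx-x+tBx\|\le12t^2\|x\|$. For numbers $t_n\in(0,1]$ to be chosen, define
$$u_n=x_n-t_nBx_n,\qquad x_{n+1}=\gamma_ne+(1-\gamma_n)\big[x_n+\lambda_n(Q_{t_n}x_n-x_n)\big]. \tag{16}$$
Then $\|x_n\|\le1$. Since $\|U(r)-I+rB\|\le2r^2$,
$$\|x_{n+1}-\gamma_ne-(1-\gamma_n)U(\lambda_nt_n)x_n\|\le14\lambda_nt_n^2. \tag{17}$$

By (C2), the indices split into consecutive blocks $I_k=[n_k,n_{k+1})$ with $\prod_{n\in I_k}(1-\gamma_n)\to1/4$. Put $\omega_k=\sup_{n\ge n_k}\gamma_n/\lambda_n$, which tends to zero by (C3). For large $k$, let $J_k$ be the shortest initial segment of $I_k$ with $\sum_{J_k}\gamma_n\ge\sqrt{\omega_k}$. Then
$$\sum_{J_k}\gamma_n\to0,\qquad\Lambda_k:=\sum_{J_k}\lambda_n\ge\omega_k^{-1/2}\to\infty.$$
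Put $\bar t_n=\Lambda_k^{-2/3}$ on these segments $J_k$, and $\bar t_n=0$ elsewhere.

Choose successively $t_n\in(0,1]$ with $|t_n-\bar t_n|\le2^{-n}$, so that $0,x_0,u_0,x_1,u_1,\dots$ are pairwise distinct. This is possible because $u_n$, $x_{n+1}$ and $x_{n+1}-u_n$ are rational functions of $t_n$ with nonzero derivative at $0$. So only finitely many values are excluded at each step. We obtain
$$t_n\to0,\qquad T_k:=\sum_{J_k}\lambda_nt_n\to\infty,\qquad\sum_{J_k}\lambda_nt_n^2\to0.$$

Put $\xi_k=U(T_k)x_{n_k}$. Iterating (17) gives, uniformly within each block as $k\to\infty$,
$$x_n=U(r_n)x_{n_k}+o(1),\quad r_n\ge0\qquad(n\in J_k), \tag{18}$$
$$x_n=(1-\pi_n)e+\pi_n\xi_k+o(1),\quad\tfrac15\le\pi_n\le1\qquad(n\in I_k\setminus J_k), \tag{19}$$
$$x_{n_{k+1}}=\tfrac34e+\tfrac14\xi_k+o(1). \tag{20}$$
In particular, $\|\xi_k\|=\|x_{n_k}\|\ge\frac12-o(1)$.

For $w\in H$, let $m(w)=\limsup_k\sup_{r\ge0}|\langle U(r)\xi_k,w\rangle|$. Applying $U(r+T_{k+1})$ to (20) gives $m(w)\le m(w)/4$. Hence
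$$U(r)\xi_k\rightharpoonup0\quad\text{as }k\to\infty,\text{ uniformly in }r\ge0. \tag{21}$$
It follows that no subsequence of the points (19) converges strongly. The points (18) have the form
$$\tfrac34U(r_n)e+\tfrac14U(r_n)\xi_{k-1}+o(1).$$
If $r_n$ converges along a subsequence, the first term converges strongly, while the second is weakly null with norm at least $\frac18-o(1)$. If $r_n\to\infty$, then $x_n\rightharpoonup0$ while $\|x_n\|\ge\frac12-o(1)$. So $\{x_n\}$ has no strong cluster point. Neither has $\{u_n\}$, since $u_n-x_n\to0$.

*The bifunction.* We need a bounded, uniformly continuous function $h:H\to(0,\infty)$ with
$$h(x_n)=\frac{t_n}{\sigma\tau_n},\qquad h(u_n)=\frac{h(x_n)}{1-\sigma}.$$
List the points $x_n,u_n$ as $q_j$ and the required values as $h_j$. Then $h_j>0$ and $h_j\to0$. The function
$$g(x)=\min\Big\{1,\inf_j\big(h_j+\|x-q_j\|\big)\Big\}$$
is Lipschitz and satisfies $g(q_j)\le h_j$. It is positive because $\{q_j\}$ has no cluster point. Choose pairwise disjoint balls centred at the $q_j$, and add to $g$ a tent function of height $h_j-g(q_j)$ on each ball. The heights tend to zero, so the series converges uniformly. Its sum is the required $h$.

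Set $f(x,y)=h(x)\langle Bx,y-x\rangle$. Then (f1)–(f3) hold and $Sol(f,H)=\{0\}$. Starting from $x_n$, Algorithm 3.1 gives $z_n=x_n$, $y_n=x_n-\tau_nh(x_n)Bx_n$ and $u_{n,1}=u_n$. Since $\langle Bu_n,Bx_n\rangle=\|Bx_n\|^2$,
$$f(u_n,y_n)=-(1-\sigma)\tau_nh(x_n)h(u_n)\|Bx_n\|^2=-\frac1{\tau_n}\|y_n-x_n\|^2.$$
Thus (2) accepts $m=1$, and $P_{C_n}x_n=Q_{t_n}x_n$. By induction, the algorithm generates (16). □

Finally, we relax the growth assumption by normalizing the steps, a device familiar from subgradient methods [1].

**Algorithm 3.2.** *Run Algorithm 3.1 with $\vartheta_n=0$, and with $\varsigma_n$, $\lambda_n$ and $\gamma_n$ each multiplied by*
$$\theta_n=\big(1+\|x_n-Sx_n\|+\|x_n-\psi(x_n)\|\big)^{-2}.$$

**Theorem 3.4.** *Suppose that $\Omega\ne\emptyset$ and that $S$ and $\psi$ are bounded on bounded sets. Under (C1)–(C3) and (R1), the sequence of Algorithm 3.2 converges strongly to $p=P_\Omega\psi(p)$.*

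*Proof.* Here $R_n\le\sqrt{s_n}+2\theta_n^{-1/2}$, so $\theta_nR_n^2\le2s_n+8$. For the rescaled coefficients, the last term of (5) is
$$\theta_n^2(2\varsigma_n^2+9\gamma_n^2)R_n^2=o(\theta_n\gamma_n)(1+s_n).$$
Thus (10) holds for these coefficients, and $\{x_n\}$ is bounded as before. Consequently $\{R_n\}$ is bounded and $\inf_n\theta_n>0$. The rescaled coefficients therefore satisfy (C2), (C3) and (R1), with the same $\eta_n$. Case 1 of the proof of Theorem 3.1 uses growth only through the boundedness of $\{x_n\}$ and $\{R_n\}$, so it gives $x_n\to p$. □

## REFERENCES

[1] Ya. I. Alber, A. N. Iusem and M. V. Solodov, *On the projected subgradient method for nonsmooth convex optimization in a Hilbert space*, Math. Program. **81** (1998), 23–35.

[2] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[3] F. E. Browder, *Nonlinear monotone operators and convex sets in Banach spaces*, Bull. Amer. Math. Soc. **71** (1965), 780–785.

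[4] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl. **48** (1974), 114–126.

[5] R. E. Bruck, *On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space*, J. Math. Anal. Appl. **61** (1977), 159–164.

[6] C. E. Chidume and S. A. Mutangadura, *An example on the Mann iteration method for Lipschitz pseudocontractions*, Proc. Amer. Math. Soc. **129** (2001), 2359–2363.

[7] R. Cominetti, J. Peypouquet and S. Sorin, *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization*, J. Differential Equations **245** (2008), 3753–3763.

[8] B. V. Dinh, T. T. H. Thanh, B. T. Tuyen and J. S. Chen, *The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces*, Optim. Lett. (2026), doi:10.1007/s11590-026-02328-3.

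[9] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc. **44** (1974), 147–150.

[10] J. K. Kim and N. Buong, *Regularization inertial proximal point algorithm for monotone hemicontinuous mapping and inverse strongly monotone mappings in Hilbert spaces*, J. Inequal. Appl. **2010** (2010), Art. ID 451916.

[11] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[12] P. T. Vuong, J. J. Strodiot and V. H. Nguyen, *Extragradient methods and linesearch algorithms for solving Ky Fan inequalities and fixed point problems*, J. Optim. Theory Appl. **155** (2012), 605–627.

[13] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.

[14] H. Zegeye, *An iterative approximation method for a common fixed point of two pseudocontractive mappings*, ISRN Math. Anal. **2011** (2011), Art. ID 621901.

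[15] L.-J. Zhu, Y. Yao and M. Postolache, *Projection methods with linesearch technique for pseudomonotone equilibrium problems and fixed point problems*, U.P.B. Sci. Bull., Ser. A **83** (2021), no. 1, 3–14.
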